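# Exact Unlearning of Deep Graph Neural Networks without Neighborhood Explosion

Claude

*Autonomous unpublished manuscript*

## Abstract

Data protection laws require operators of social networks and recommender systems to remove a user's influence from trained models. This is hard for graph neural networks (GNNs), because one deleted edge changes every embedding within $L$ hops and, through the weights, all the others. Our main contribution is an *exact* unlearning method for deep nonlinear GNNs trained end to end on arbitrary undirected graphs. For mean aggregation, analytic activations and a stable run of gradient descent on $N$ samples, it returns weights within $N^{-1/2}$ of ordinary retraining. Its expected time per deleted edge is polylogarithmic in the size of the graph. The time is polynomial in the depth, model size, product of layer norms, number of steps, stability constant and number of edges per sample. Our second contribution covers any fixed Lipschitz network with mean aggregation, including ReLU networks and diffusion scattering transforms: all node embeddings can be exactly unlearned, at accuracy $\varepsilon$, in time proportional to $1/\varepsilon$ and independent of the graph. Our third contribution shows that, under the Strong Exponential Time Hypothesis, this power of $\varepsilon$ is optimal for methods that answer queries quickly.

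## 1 Introduction

Social network analysis, recommendation and drug design all rely on classifiers trained on graphs. When a user withdraws, erasing their node from the database is not enough, since the model still depends on it. Retraining removes the dependence but processes the whole graph for every request. *Machine unlearning* seeks the same guarantee at lower cost.

Pan, Chien and Milenkovic [16] obtained a certified method for a nonlinear graph model by pairing a fixed graph scattering transform (GST) with a convex classifier. They identified trainable nonlinear GNNs as the case beyond the reach of existing analysis. Two obstacles stand in the way. The first is *neighborhood explosion*: the $L$-hop neighborhood of an edge grows exponentially in $L$, and a single hub can make it the whole graph. The second is *weight sharing*: once a weight changes, every stored embedding is out of date.

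**Our contributions.** We overcome both obstacles by adding independent noise to every message, including the messages that deliver the weights to the nodes. After a removal, almost all stored messages remain valid samples for the new graph. The others can be found and repaired without reading the rest.

- For a fixed Lipschitz network, we unlearn all embeddings exactly at a cost independent of the size and degrees of the graph. With $L$ nonexpansive layers of width $D$ and bounded activations, an edge costs $O(L^4D/\varepsilon)$ local operations (Theorem 4.2).
- For an analytic network, we unlearn the *entire training run* exactly. If the run is stable, accuracy $N^{-1/2}$ costs polylogarithmic time per edge (Theorem 4.4). Convexity is not assumed.
- Without stability, we reach an approximate stationary point, again with exact unlearning at a cost independent of the graph size (Theorem 4.5).
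- We prove a conditional lower bound matching the $1/\varepsilon$ of Theorem 4.2 (Theorem 4.6).

To our knowledge, these are the first certified methods for end-to-end trained nonlinear GNNs that guarantee accuracy while avoiding both a pass over the graph and an $L$-hop recomputation.

## 2 Related Works

**Machine unlearning.** The problem originates in [3], and certified removal in [12]. Sharding [2] is exact but does not guarantee the accuracy of full training. Noisy fine-tuning [7] gives approximate certificates for nonconvex models, but one gradient of a deep GNN may already read the whole graph. Ullah et al. [20] and Ullah and Arora [19] obtain exact unlearning from noise, rejection and reflection, and we build on that idea. Their methods use the gradient of the deleted example and retrain from the first rejection. Ours continues through rejections and bounds how far they spread. Gunn [11] predicts the effect of deletions in stable training by differentiating in random complex directions, with overhead $\tilde O(\varepsilon^{-2})$ for error $\varepsilon$. That method gives an approximation and not an equality of distributions.

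**Graph unlearning.** Existing guarantees rely on graph sharding [5], linear propagation [6, 23], untrained embeddings [16], or convexity assumptions [8, 22]. Gaur and Sharma [10] give exact unlearning for closed-form models. Their update reads the $L$-hop neighborhood, and their deeper trained layers must be solved again in full.

**Dynamic propagation.** Residual methods maintain PageRank under edge updates [24], and Banihashem et al. [1] extend them to a class of nonlinear propagations with amortized time $O(1/\varepsilon)$. Our degree-weighted accounting follows this line of work. Stored residuals depend on the update history, however, so they do not provide exact unlearning. Neighbor sampling avoids dependence on the graph size at a cost exponential in depth [17].

**Probabilistic tools.** Reflection coupling is due to Lindvall and Rogers [13]. Its discrete version, and the fact that it preserves mean distance, are known from the study of Markov chains [9]. Our noise law appears in [4], and skipping a rejection test by using a lower bound is the squeeze method [14]. Complex noise was used to remove bias by Stefanski [18].

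## 3 Preliminaries

The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for matrices. A graph $\mathcal G=(V,E)$ is undirected, and $x_v$ holds the features and label of node $v$. The neighborhood $\mathcal N(v)$ includes $v$ itself, and
$$d_v=|\mathcal N(v)|,\qquad (Py)_v=\frac1{d_v}\sum_{u\in\mathcal N(v)}y_u .$$
All graphs satisfy $\sum_vd_v\le M$ for a fixed bound $M$. We assume nothing about the maximum degree.

**Graph neural networks.** A network of depth $L$ and width $w$, with weights $\theta\in\mathbb R^p$, has embeddings and loss
$$h^0_v=0,\quad h_v^l=\phi_l\big(x_v,d_v;\theta,h_v^{l-1},(Ph^{l-1})_v\big),\quad F(\theta)=\frac1N\sum_vd_v\,\ell(x_v,d_v;\theta,h_v^L).\tag{1}$$
The normalizer $N\in[1,M]$ is fixed, and we write $\chi=M/N$.

For *node classification* with loss $\ell_0$, take $\ell=\ell_0/d_v$ on labeled nodes and $\ell=0$ elsewhere, and let $N$ be the nominal number of labels. For *graph classification* with $n$ graphs of at least $g$ nodes each, join every graph to its own virtual node carrying the label. Take $\ell=\ell_0\,g/\max(d_v,g)$ on virtual nodes and $N=ng$. In both cases $F$ is the usual average loss.

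**Message-passing programs.** It is convenient to treat forward and backward passes together. A *program* computes signals $y^0,\dots,y^K$ by
$$y_v^0=\theta,\qquad y_v^k=f_k\big(x_v,d_v;\,y_v^1,\dots,y_v^{k-1};\,a_v^0,\dots,a_v^{k-1}\big),\qquad a^j=Py^j.\tag{2}$$
Its *readout* is $G=N^{-1}\sum_vd_vy_v^K$. The *gates* $f_k$ see the weights only through $a_v^0$. Signals lie in a real or complex Euclidean space of real dimension $D$, padded with zeros where needed.

An *operation* is a gate evaluation, an arithmetic operation on vectors, or a random draw. Running a program takes $O(KM)$ operations.

**Removal requests.** An *edit* inserts or deletes an edge or an isolated node. A *request of size $s$* is a sequence of $s$ edits. Removing node $v$ has size $d_v$, and changing its features or label has size $2d_v$. Requests and hyperparameters are fixed independently of the algorithm's randomness.

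**Exact removal.** A method is *exact* if, after every request, all stored values have the same joint distribution as after a fresh run on the current graph. This is $(0,0)$-certified removal [12], applied to the auxiliary state as well as the model.

## 4 Unlearning Graph Neural Networks

A *wire* is a triple $e=(k,u,v)$ with $0\le k<K$ and $u\in\mathcal N(v)$. We call $k$ its level and $y_u^k$ its source. In a *noisy run*, the wire stores the message
$$Y_e=y_u^k+\xi_e,$$
and $a_v^k$ is the mean of the $d_v$ messages arriving at $v$ on level $k$. The $\xi_e$ are independent with law $\nu_\sigma$, whose density is proportional to $e^{-\|\xi\|/\sigma}$. We write $G(\theta,\xi)$ for the resulting readout.

When a source changes from $y$ to $y'$, we draw $U$ uniformly from $[0,1]$ and apply the rule
$$\text{keep }Y\text{ if }U\le e^{(\|Y-y\|-\|Y-y'\|)/\sigma};\quad\text{otherwise reflect }Y\text{ in the hyperplane bisecting }y,y'.\tag{3}$$
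The threshold is at least $e^{-\|y'-y\|/\sigma}$. The wire therefore needs to be read, or *audited*, only if $U$ exceeds this number. That happens with probability at most $\|y'-y\|/\sigma$.

**Assumption 4.1.** There are $B\ge1$ and $\alpha_{kj},\beta_{kj}\ge0$, with $\alpha_{k0}=0$, such that for all arguments:

1. $\|f_k\|\le B$.
2. Replacing $d$ by $d+1$ changes $f_k$ by at most $B/d$.
3. Changing the signal arguments changes $f_k$ by at most $\sum_{j<k}(\alpha_{kj}\|\Delta y^j\|+\beta_{kj}\|\Delta a^j\|)$, and $c_{kj}=\alpha_{kj}+\beta_{kj}$ satisfies $\sum_jc_{kj}\le B$.

The *gain* of the program is $\Lambda=\max_k\Lambda_k$, where $\Lambda_k=1+\sum_{j<k}c_{kj}\Lambda_j$. A chain of $K$ layers with $c_{k,k-1}\le1$ has $\Lambda\le K+1$.

**Theorem 4.2.** *Suppose that Assumption 4.1 holds. Fix $\theta$ and $\varepsilon\in(0,1]$, and let $\sigma=\varepsilon/(D\Lambda)$. Updating a noisy run by the procedure Repair of Algorithm 2 is exact. Every $y_v^k$ is within expected distance $\varepsilon$ of its noiseless value. The expected number of operations for a request of size $s$ is*
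$$O\big(sK^2B^2\Lambda^2D/\varepsilon\big).$$

Appendix A contains the proof. It rests on two conservation laws. Averaging on an undirected graph does not increase $\sum_vd_v\|\Delta y_v\|$, and rule (3) moves a message by exactly $\|y'-y\|$ in expectation. Losing a constant factor in either would make the bound exponential in depth.

Next we turn to training. Write $\partial F/\partial h_v^l=d_vq_v^l/N$, and let $\partial_h,\partial_a,\partial_\theta$ denote partial Jacobians at node $v$. Since the graph is undirected, the chain rule gives
$$\begin{aligned}q_v^L&=\nabla_h\ell,&\tilde q_v^{\,l}&=(\partial_a\phi_l)^{\top}q_v^l,\\ q_v^{l-1}&=(\partial_h\phi_l)^{\top}q_v^l+(P\tilde q^{\,l})_v,\qquad&y_v^K&=\nabla_\theta\ell+\textstyle\sum_l(\partial_\theta\phi_l)^{\top}q_v^l.\end{aligned}\tag{4}$$
Together, (1) and (4) form a program with $K=3L$ and readout $\nabla F(\theta)$.

**Assumption 4.3.** There are a compact convex set $\Theta\subset\mathbb R^p$ with nonempty interior and closed convex sets $\mathcal H_0=\{0\},\mathcal H_1,\dots,\mathcal H_L\subset\mathbb R^w$ such that:

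1. $\phi_l$ maps $\Theta\times\mathcal H_{l-1}^2$ into $\mathcal H_l$, and on this set $\|\partial_h\phi_l\|\le\alpha_l$ and $\|\partial_a\phi_l\|\le\beta_l$.
2. The real functions $\phi_l$ and $\ell$ extend holomorphically to complex arguments that are each within distance $\rho_0\le1$ of their sets. The extensions are bounded by $B_0\ge1$ and change by at most $B_0/d$ when $d$ becomes $d+1$.

Let $\Gamma=\prod_l\max(1,\alpha_l+\beta_l)$ be the product of the layer norms.

Ordinary training is $\theta^\circ_{t+1}=\theta_t^\circ-\eta\nabla F(\theta_t^\circ)$ for $T$ steps from a fixed $\theta_0$. Put $A_t=I-\eta\nabla^2F(\theta_t^\circ)$. For $\kappa\ge1$, we call the run *$\kappa$-stable* if it stays in $\Theta$ and
$$\eta\sum_{i<t}\|A_{t-1}\cdots A_{i+1}\|\le\kappa\qquad\text{for all }t\le T.\tag{5}$$
This condition concerns one noiseless trajectory. It holds with $\kappa=\max(1,1/\lambda)$ if $\|A_t\|\le1-\eta\lambda$. It holds with $\kappa=\max(1,e^c\eta T)$ if $\|A_t\|\le1+c/T$, which permits negative curvature.

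**Theorem 4.4 (main result).** *Suppose that Assumption 4.3 holds, and let $\varepsilon,\delta\in(0,1)$ and $\kappa\ge1$. There is a noise scale $\sigma$, given in (9), for which Algorithms 1 and 2 have the following properties.*

1. *Unlearning is exact, for every graph and every sequence of requests.*
2. *If ordinary training on the current graph is $\kappa$-stable, then $\|\theta_T-\theta_T^\circ\|\le\varepsilon$ with probability at least $1-\delta$.*
3. *If ordinary training is $\kappa$-stable on the graph left by a request of size $s$, then the expected number of operations for that request is at most*
$$s\,T\,(p+w)\cdot\operatorname{poly}\Big(L,\Gamma,B_0,\tfrac1{\rho_0},\chi,\kappa,\log\tfrac{TM}\delta\Big)\cdot\Big(1+\frac1{\varepsilon\sqrt N}\Big).$$

Appendix B contains the proof. The noise is complex and rotation invariant, so the mean value property removes its bias through all layers. Each wire has influence $O(1/N)$ on the gradient, so noise of nearly constant size causes error of only about $N^{-1/2}$. A martingale argument shows that an edit moves the noisy weights by $O(1/N)$, which leaves few wires to audit.

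**Remark.** The accuracy $\varepsilon=N^{-1/2}$ is the usual scale of sampling error. With the other parameters fixed, an edge then costs $\operatorname{polylog}M$ operations, against order $M$ for retraining.

The constant $\kappa$ can be exponential in $T$. The next result needs neither stability nor analyticity, and it guarantees stationarity in place of closeness to $\theta^\circ_T$. Let $\Pi$ be the projection onto $\Theta$.

**Theorem 4.5.** *Suppose that a program satisfying Assumption 4.1 has noiseless readout $\nabla F$ on a compact convex set $\Theta$, and that $F$ varies by at most $F_0>0$ there. For $\gamma\in(0,1]$, put $\eta=1/(\chi\Lambda)$ and $T=\lceil16\chi\Lambda F_0/\gamma^2\rceil$. There is a training method whose output satisfies*
$$\mathbb E\big\|\big(\theta-\Pi(\theta-\eta\nabla F(\theta))\big)/\eta\big\|^2\le\gamma^2$$
*and which admits exact unlearning in $O(sT^2K\chi B^2\Lambda p/\gamma)$ expected operations.*

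The proof is in Appendix C. By Lemma B.1, the theorem applies to every network satisfying Assumption 4.3.

**Lower bounds.** The Orthogonal Vectors hypothesis says that for each $c>0$ there is a $c'$ such that no randomized $O(Z^{2-c})$-time algorithm decides whether two lists of $Z$ vectors in $\{0,1\}^{c'\log Z}$ contain an orthogonal pair. It follows from the randomized Strong Exponential Time Hypothesis [21].

**Theorem 4.6.** *Under this hypothesis, there is a ReLU program with $K=4$, $D=B=1$ and $\Lambda=4$ for which the following holds. Consider data structures with polynomial preprocessing that delete edges in expected amortized time $t_{\rm del}$ and report any $y_v^4$ within $\varepsilon$, with probability $2/3$, in time $t_{\rm qry}$.*

1. *If $\mu,\nu\ge0$, $\mu+\nu<1$ and $\nu<1/2$, none achieves $t_{\rm del}\le\varepsilon^{-\mu}M^{o(1)}$ and $t_{\rm qry}\le\varepsilon^{-\nu}M^{o(1)}$ for all $\varepsilon\in[M^{-2},1]$.*
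2. *At $\varepsilon=M^{-2}$, none achieves $t_{\rm del},t_{\rm qry}\le M^{1-c}$ for a constant $c>0$.*

The proof is in Appendix D. Theorem 4.2 attains $(\mu,\nu)=(1,0)$. The lower bound does not require any removal guarantee, so exact unlearning has the same optimal power of $\varepsilon$ as uncertified updating.

**Algorithmic details.** The gates of (1) and (4) are extended to all complex arguments as in Lemma B.1.

> **Algorithm 1: Training Procedure**
>
> For $t=0,\dots,T-1$:
> 1. Perform a noisy run of (1) and (4) at $\theta_t$ with fresh complex noise, and store it as *copy $t$*.
> 2. Set $\theta_{t+1}=\theta_t-\eta\operatorname{Re}G$, where $G$ is its readout.

> **Algorithm 2: Unlearning Procedure**
>
> Set $\theta_0'=\theta_0$. For $t=0,\dots,T-1$:
> 1. For each edit in the request, call Repair on copy $t$.
> 2. Call Repair on copy $t$ for the weight change $\theta_t\to\theta_t'$.
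> 3. Set $\theta'_{t+1}=\theta_t'-\eta\operatorname{Re}G$, using the repaired readout.
>
> **Repair.** Apply the change, and mark the remaining nodes that the edit touches, if any. For $k=0,\dots,K$:
> 1. If $k\ge1$, evaluate $y_v^k$ again at every marked node.
> 2. If $k<K$, discard the deleted wires of level $k$, draw fresh noise on the new ones, and apply (3) to the surviving ones whose source changed.
> 3. Mark the receiver of each changed message. Update the stored sums defining $a^k$ or $G$.

Wires of one level leaving one node have the same audit probability, as do all wires of level $0$. We keep these groups in arrays and reach the audited wires by geometrically distributed skips, drawing $U$ conditionally on an audit. A call to Repair with $A$ audits marks at most $A+2$ nodes. It costs $O(K(1+A))$ operations, and never more than $O(KM)$.

## 5 Discussion

**Commonly used architectures.** Assumption 4.3 covers mean-aggregation networks with bounded features and weights, residual connections, and tanh, sigmoid, softplus or GELU activations. The loss may be squared error or cross-entropy, with weight decay.

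Theorem 4.2 also covers ReLU, since projecting onto a ball containing the noiseless activations enforces boundedness. A symmetrically normalized ReLU network without biases has the form (2) in the variables $h_v/\sqrt{d_v}$. A GST whose wavelets are polynomials in $P$ is also a program. Its embedding of a $g$-node graph can thus be updated to accuracy $\varepsilon$ at a cost per edit independent of $g$, compared with the $O(g^2)$ recomputation in [16].

**Dependence on the layer norms.** Some dependence on the gain is necessary. Appending $O(\log M)$ gates $y\mapsto\min(2|y|,1)$ to the construction in Appendix D makes its outputs $0$ or $1$. Constant accuracy then requires $M^{1-o(1)}$ time per deletion or query.

**Limitations.** Algorithm 1 stores $O(TKM)$ vectors, and we assume exact real arithmetic. The polynomial factors have not been optimized, and we report no experiments. As with loss perturbation, the certificate compares against a randomized training procedure. Requests that depend on released models are not covered, and neither is the training of ReLU layers.

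## 6 Conclusion

Exact graph unlearning does not require linear propagation, frozen embeddings, convexity or recomputation of a neighborhood. With noise on each message, the work is governed by the total size of the perturbation that a request causes, and this can be small even when the perturbation reaches every node.

## A Proof of Theorem 4.2

If $\xi\sim\nu_\sigma$, then $\|\xi\|$ is Gamma distributed with shape $D$ and scale $\sigma$. Hence $\mathbb E\|\xi\|=D\sigma$, $\mathbb E\|\xi\|^2=D(D+1)\sigma^2$ and $\mathbb Ee^{\|\xi\|/2\sigma}=2^D$. By Markov's inequality,
$$\mathbb P\big(\|\xi\|>2\sigma(D+\omega)\big)\le e^{-\omega}.\tag{6}$$
Induction on $k$ gives the basic property of the gain. For $A\ge0$,
$$u_k\le A+\sum_{j<k}c_{kj}u_j\ \text{ for }0\le k\le K\quad\Longrightarrow\quad u_k\le A\Lambda.\tag{7}$$

**Lemma A.1.** *Let $Y=y+\xi$ with $\xi\sim\nu_\sigma$, and let $Y'=y'+\xi'$ be the result of (3). Put $\Delta=y'-y$ and $\psi=\xi'-\xi$. Then $\xi'\sim\nu_\sigma$, and*
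$$\mathbb E\|Y'-Y\|=\|\Delta\|,\quad\mathbb E\psi=0,\quad\mathbb E\|\psi\|\le2\|\Delta\|,\quad\mathbb E\|\psi\|^2\le10D\sigma\|\Delta\|.$$

*Proof.* Assume $\Delta\ne0$. Let $\pi,\pi'$ be the noise densities centered at $y,y'$. The kept messages have density $\min(\pi,\pi')$, and the rejected ones have density $(\pi-\pi')_+$. Reflection exchanges $\pi$ and $\pi'$, so it maps the latter to $(\pi'-\pi)_+$. Thus $Y'$ has density $\pi'$. It follows that $\mathbb E(Y'-Y)=\Delta$ and $\mathbb E\psi=0$.

Let $t$ be the real coordinate of $\xi$ along $\hat\Delta=\Delta/\|\Delta\|$. Reflection occurs only if $t<\|\Delta\|/2$, and then $Y'-Y=(\|\Delta\|-2t)\hat\Delta$. So $Y'-Y$ is always a nonnegative multiple of $\hat\Delta$, which gives $\mathbb E\|Y'-Y\|=\|\Delta\|$. The bound on $\mathbb E\|\psi\|$ follows from $\psi=Y'-Y-\Delta$.

If $Y$ is kept, then $\psi=-\Delta$ and $\|\psi\|^2\le\|\Delta\|(\|\xi\|+\|\xi'\|)$. This contributes at most $2D\sigma\|\Delta\|$ to the second moment. If $Y$ is reflected, then $\|\psi\|=2|t|$, and given $\xi$ this has probability at most $\|\Delta\|/\sigma$. Since $\mathbb Et^2=(D+1)\sigma^2$, it contributes at most $4(D+1)\sigma\|\Delta\|$. ∎

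**Lemma A.2.** *If the stored noises are i.i.d. with law $\nu_\sigma$ before a call to Repair for a fixed change, they are so afterwards.*

*Proof.* Let $\mathcal F_k$ be generated by the old noises and the new random draws on levels below $k$. It determines the old and new sources on level $k$, and the new noises on lower levels. The old noises on level $k$ are independent of $\mathcal F_k$, and each wire is treated with independent randomness. By Lemma A.1, the new noises on level $k$ are i.i.d. with law $\nu_\sigma$ given $\mathcal F_k$. Induct on $k$. ∎

For nodes present before and after the change, let $d_v^-$ be the smaller of the two degrees. Define
$$\Phi_k=\sum_vd_v^-\,\mathbb E\|\Delta y_v^k\|,\qquad b=12B^2\Lambda.$$

**Lemma A.3.** *Let $D\sigma\le1$.*

1. *For an edit, Repair has expected cost $O(K^2b/\sigma)$, and $\mathbb E\|\Delta G\|\le b/N$. The noiseless readout also changes by at most $b/N$.*
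2. *For a weight change $\Delta\theta$, we have $\Phi_k\le\Lambda M\|\Delta\theta\|$. The expected cost is $O(K+K^2\Lambda M\|\Delta\theta\|/\sigma)$.*

*Proof.* On each level, node $v$ sends and receives exactly $d_v^-$ surviving wires. By Lemma A.1, the sum of $\mathbb E\|\Delta Y_e\|$ over the surviving wires of level $k$ is $\Phi_k$. The expected number of audits is at most $\sum_k\Phi_k/\sigma$.

An isolated node affects no other node and contributes at most $B/N$ to $G$. So consider an edge edit. At a node $v$ that is not an endpoint, $d_v\|\Delta a_v^k\|$ is at most the sum of $\|\Delta Y_e\|$ over its incoming wires.

At an endpoint, one of the two runs has an extra message $Y$. In that run the aggregate is $\bar a+(Y-\bar a)/(d_v^-+1)$, where $\bar a$ is the mean over the surviving wires. Sources on one level differ by at most $2B$, so $\mathbb E\|Y-\bar a\|\le2B+2D\sigma\le4B$. Summing over all nodes gives
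$$\sum_vd_v^-\,\mathbb E\|\Delta a_v^k\|\le\Phi_k+8B.$$
The change in the degree argument adds at most $B$ to $\Phi_k$ at each endpoint. Therefore $\Phi_0=0$ and
$$\Phi_k\le\sum_{j<k}c_{kj}\Phi_j+8B^2+2B.$$
By (7), $\Phi_k\le10B^2\Lambda$. This gives the cost bound, and $N\,\mathbb E\|\Delta G\|\le\Phi_K+2B\le b$. The same inequalities hold without noise, when each message equals its source.

For a weight change, $\Phi_0\le M\|\Delta\theta\|$ and $\Phi_k\le\sum_jc_{kj}\Phi_j$ for $k\ge1$. Apply (7). ∎

The stored values are functions of the graph and the noises, so Lemma A.2 proves exactness. Lemma A.3 gives the cost. For accuracy, let $\bar y$ be the noiseless signals and put $u_k=D\sigma+\max_v\mathbb E\|y_v^k-\bar y_v^k\|$. Every aggregate on level $j$ has expected error at most $u_j$, so $u_k\le D\sigma+\sum_jc_{kj}u_j$. By (7), $u_k\le D\sigma\Lambda=\varepsilon$. ∎

## B Proof of Theorem 4.4

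Signals now lie in $\mathbb C^{\max(p,w)}$, so $D=2\max(p,w)$.

**Lemma B.1.** *Put $C=16B_0/\rho_0^2$ and $\rho=1/(CL)$. The program given by (1) and (4) has an extension satisfying Assumption 4.1 with $B=O(LC^2\Gamma)$ and $\Lambda=O(L^3C^4\Gamma^4)$. There are also closed convex real sets $\Omega_0=\Theta,\Omega_1,\dots,\Omega_K$ with two properties. If all $y^j,a^j$ lie in $\Omega_j$, then $f_k$ lies in $\Omega_k$. Where all $y^j,a^j$ are at distance less than $\rho$ from $\Omega_j$, the gate $f_k$ is holomorphic.*

*Proof.* Measure arguments by the largest norm of their blocks. By Cauchy's estimates, the first and second derivatives of $\phi_l$ and $\ell$ are at most $C$ within distance $\rho_0/2$ of the real domain. There the first derivatives change by at most $C/d$ when $d$ becomes $d+1$. Within distance $\rho$ we therefore have $\|\partial_h\phi_l\|\le\alpha_l+1/L$ and $\|\partial_a\phi_l\|\le\beta_l+1/L$.

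Let $Q_l=C\prod_{i>l}\max(1,\alpha_i+\beta_i)\le C\Gamma$. Assign the set $\mathcal H_l$ to $h^l$, the real ball of radius $Q_l$ to $q^l$, the real ball of radius $\beta_lQ_l$ to $\tilde q^{\,l}$, and $\mathbb R^p$ to $y^K$. The gates respect these sets because $(\alpha_l+\beta_l)Q_l\le Q_{l-1}$.

Extend each gate by first projecting every argument onto the closed $\rho$-neighborhood of its set. This projection is nonexpansive, and on the neighborhoods $\|q^l\|\le2C\Gamma$. Each product of a Jacobian with $q^l$ in (4) is therefore bounded by $2C^2\Gamma$. It is $2C^2\Gamma$-Lipschitz in each of $\theta,h,a$, and it changes by at most $2C^2\Gamma/d$ with the degree. This gives the bound on $B$.

Put $\lambda_l=\alpha_l+\beta_l+2/L$. Any product of distinct $\lambda_l$ is at most $e^2\Gamma$. Writing $\Lambda(\cdot)$ for the gain of a signal, we have
$$\Lambda(h^l)\le1+C+\lambda_l\Lambda(h^{l-1}),$$
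so $\Lambda(h^l)=O(LC\Gamma)$ and $\Lambda(q^L)=O(LC^2\Gamma)$. Substituting the recursion for $\tilde q^{\,l}$ into that for $q^{l-1}$ gives
$$\Lambda(q^{l-1})\le\lambda_l\Lambda(q^l)+O(LC^3\Gamma^2).$$
Hence $\Lambda(q^l)=O(L^2C^3\Gamma^3)$. The gates for $\tilde q^{\,l}$ and $y^K$ multiply this by $O(LC\Gamma)$ at most. ∎

Put $R=\rho/(2\Lambda)$. For a center $\theta^\circ\in\Theta$, define the *radius* of $(\theta,\xi)$ to be $\max(\|\theta-\theta^\circ\|,\max_e\|\xi_e\|)$.

**Lemma B.2.** *On any fixed graph, the following hold.*

1. *$G$ is globally $\chi\Lambda$-Lipschitz in $\theta$ and $(\Lambda/N)$-Lipschitz in each $\xi_e$.*
2. *$G$ is holomorphic at radius less than $R$. At radius $t<R$, each partial Jacobian differs from its value at $(\theta^\circ,0)$ by at most $2t/R$ times the corresponding constant in part 1.*
3. *Let $\omega\ge2$, $r=2\sigma(D+\omega)<R$ and $\|\theta-\theta^\circ\|<R$. Conditionally on $\max_e\|\xi_e\|\le r$, with probability at least $1-e^{-\omega}$,*
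$$\|G(\theta,\xi)-G(\theta,0)\|\le\zeta:=3r\Lambda\sqrt{K\chi\omega/N}.\tag{8}$$

*Proof.* (1) Change one noise on level $j$ by $\psi$, and put $u_k=\sum_vd_v\|\Delta y_v^k\|+\mathbf 1[k=j]\,\|\psi\|$. Then $\sum_vd_v\|\Delta a_v^k\|\le u_k$, so (7) applies with $A=\|\psi\|$. For a change of $\theta$, it applies with $A=M\|\Delta\theta\|$. In both cases $N\|\Delta G\|\le u_K$.

(2) The noiseless signals $\bar y^j$ at $\theta^\circ$ lie in $\Omega_j$, and so do their aggregates, by convexity. At radius $t$, the numbers $u_k=t+\max_v\|y_v^k-\bar y_v^k\|$ satisfy (7) with $A=2t$. Every gate argument is therefore within $2t\Lambda<\rho$ of its set, and $G$ is a composition of holomorphic maps. For the last claim, apply the Schwarz lemma to the difference of Jacobians along the complex line through the center. By part 1, that difference is bounded by twice the Lipschitz constant.

(3) After conditioning, the noises are still independent, and their law is invariant under $\xi\mapsto e^{i\varphi}\xi$. The map $z\mapsto G(\theta,z\xi)$ is holomorphic near the closed unit disc. Averaging over $\varphi$ shows that the conditional mean of $G(\theta,\xi)$ is $G(\theta,0)$.

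One noise can change $G$ by at most $2r\Lambda/N$. There are at most $KM$ wires, so the squares of these bounds sum to at most $S=4r^2\Lambda^2K\chi/N$. Orthogonality of the Doob martingale increments gives $\mathbb E\|G-\mathbb EG\|\le\sqrt S$. By McDiarmid's inequality [15], $\|G-\mathbb EG\|$ exceeds its mean by $a$ with probability at most $e^{-2a^2/S}$. Take $a=\sqrt{S\omega/2}$, and note that $\sqrt S+a\le\sqrt{2S\omega}\le\zeta$. ∎

**Parameters.** Set
$$\begin{gathered}\omega=5\log\frac{4\kappa TKB\Lambda M}\delta,\qquad r_0=\frac R{24\kappa K\chi\Lambda^2},\\ r=\min\Big\{r_0,\ \frac{\min(\varepsilon,r_0/2)\sqrt N}{6\kappa\Lambda\sqrt{K\chi\omega}}\Big\},\qquad\sigma=\frac r{2(D+\omega)}.\end{gathered}\tag{9}$$
Then $2\kappa\zeta\le\min(\varepsilon,r_0/2)$ and $D\sigma\le r_0/2\le1$.

**Exactness.** Condition on all old noises and new draws in the copies before $t$. This fixes $\theta_t$ and $\theta_t'$, while the old noises of copy $t$ remain i.i.d. By Lemma A.2, they remain i.i.d. after each call to Repair. By induction on $t$, all new noises are jointly i.i.d. The stored values are the same function of these noises as in Algorithm 1. Induction over requests proves part 1.

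**Accuracy.** Fix a request of size $s$. Let $G$, $\theta_t^\circ$, $A_t$ and $H_t=\nabla^2F(\theta_t^\circ)$ refer to the new graph. Assume for now that
$$2\kappa sb/N\le r_0/2.\tag{10}$$
By (5), any sequence with $z_0=0$ and $z_{t+1}=A_tz_t-\eta g_t$ satisfies
$$\|z_t\|\le\kappa\max_{i<t}\|g_i\|,\qquad\mathbb E\|z_t\|\le\kappa\max_{i<t}\mathbb E\|g_i\|.\tag{11}$$

We consider three families of noises for copy $t$: the old one, the one after the edits, and the final one. Let $\mathcal B$ be the event that, for some $t<T$, one of the following happens.

- A noise in one of these families has norm greater than $r$.
- The old or the new run has its iterate at distance less than $R$ from $\theta_t^\circ$, but violates (8) on its own graph.

Each iterate is independent of the noises used at that step. By (6) and Lemma B.2,
$$\mathbb P(\mathcal B)\le5TKMe^{-\omega}\le\delta.$$

Put $\zeta'=\zeta+sb/N$, so that $2\kappa\zeta'\le r_0$. We claim that outside $\mathcal B$, the difference $z_t=\theta_t-\theta_t^\circ$ satisfies $\|z_t\|\le2\kappa\zeta'$. Suppose this holds up to time $t$. Then $z_{t+1}=A_tz_t-\eta g_t$, where
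$$\|g_t\|\le\zeta+\frac{sb}N+\frac{\chi\Lambda}R\|z_t\|^2\le\zeta'+\frac{\chi\Lambda r_0}R\,2\kappa\zeta'\le2\zeta'.$$
The three terms come from (8), the noiseless bound in Lemma A.3, and the Taylor remainder from Lemma B.2(2). Now (11) completes the induction.

For the new run the middle term is absent, so $\|\theta_t'-\theta_t^\circ\|\le2\kappa\zeta\le\varepsilon$. Taking $s=0$ proves part 2 for a fresh run, and exactness extends it to every updated run.

**Movement of the weights.** Let $s\ge1$, $\Delta_t=\theta_t'-\theta_t$ and $m_t=\mathbb E\|\Delta_t\|$. Let $\xi$ and $\xi'$ be the noises of copy $t$ just before and after the weight change. Put $\psi_e=\xi_e'-\xi_e$, and let $J_e=\partial_{\xi_e}G(\theta_t^\circ,0)$, a deterministic matrix. Then
$$\Delta_{t+1}=A_t\Delta_t-\eta\operatorname{Re}(E+W+Q).$$
Here $E$ is the change of the readout caused by the edits, and
$$W=\sum_eJ_e\psi_e,\qquad Q=G(\theta_t',\xi')-G(\theta_t,\xi)-H_t\Delta_t-W.$$

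Apply Lemma A.3 conditionally on the earlier copies. It gives $\mathbb E\|E\|\le sb/N$. If $\Delta_e$ is the change in the source of wire $e$ during the weight change, it also gives
$$\sum_e\mathbb E\|\Delta_e\|\le K\Lambda Mm_t.\tag{12}$$

Given the earlier copies and the lower levels, the $\psi_e$ on one level are independent and centered. The terms of $W$ are therefore orthogonal. By Lemma A.1, (12) and (9),
$$\mathbb E\|W\|^2\le\frac{\Lambda^2}{N^2}\,10D\sigma\,K\Lambda Mm_t\le\frac{5r_0K\chi\Lambda^3m_t}N\le\frac{m_t}{\kappa N}.$$
Hence $\mathbb E\|W\|\le m_t/(4\kappa)+1/N$.

To bound $Q$, put
$$X=\chi\Lambda\|\Delta_t\|+\frac\Lambda N\sum_e\|\psi_e\|.$$
Lemma A.1 and (12) give $\mathbb EX\le3K\chi\Lambda^2m_t$. Outside $\mathcal B$, the segment from $(\theta_t,\xi)$ to $(\theta_t',\xi')$ has radius at most $r_0$ about $\theta_t^\circ$. Integrating Lemma B.2(2) along it gives $\|Q\|\le2r_0X/R$. This contributes at most $m_t/(4\kappa)$ to $\mathbb E\|Q\|$.

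On $\mathcal B$, Lemma B.2(1) gives $\|Q\|\le2X$. Every readout has norm at most $\chi B$, and $\eta\le\kappa$ by (5). Thus $\|\Delta_t\|\le2\kappa T\chi B$. Also $(\mathbb E\|\psi_e\|^2)^{1/2}\le2\sigma\sqrt{D(D+1)}\le3$. Consequently $(\mathbb EX^2)^{1/2}\le5\kappa TKB\Lambda\chi^2$, and the Cauchy–Schwarz inequality yields
$$\mathbb E\big[\|Q\|\mathbf 1_{\mathcal B}\big]\le10\kappa TKB\Lambda\chi^2\sqrt{5TKM}\,e^{-\omega/2}\le\frac{\chi^2}{M^2}\le\frac1N.$$

Altogether $\mathbb E\|E+W+Q\|\le(sb+2)/N+m_t/(2\kappa)$. By (11),
$$\max_tm_t\le2\kappa(sb+2)/N\le3\kappa sb/N.$$

**Cost.** By Lemma A.3, the edits in one copy cost $O(sK^2b/\sigma)$, and the weight change costs $O(s\kappa\chi K^2\Lambda b/\sigma)$.

If (10) fails, the bound for the edits is unaffected. Moreover, $M=\chi N<4\chi\kappa sb/r_0$ and $\sigma\le r_0$. The worst-case cost $O(KM)$ of the weight change is then within the same bound.

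In both cases the total expected cost is
$$O\big(sT\kappa\chi K^2B^2\Lambda^2/\sigma\big).$$
Finally, (9) gives
$$\frac1\sigma=O\Big((D+\omega)\,\frac{\kappa\Lambda\sqrt{K\chi\omega}}{r_0}\Big(1+\frac1{\varepsilon\sqrt N}\Big)\Big).$$
Substituting the constants of Lemma B.1 proves part 3. ∎

## C Proof of Theorem 4.5

Let $\tau=\gamma/(7p)$. Starting from $\theta_0\in\Theta$, store
$$Y_t=\nabla F(\theta_t)+\xi_t,\qquad\theta_{t+1}=\Pi(\theta_t-\eta Y_t),$$
with independent $\xi_t\sim\nu_\tau$ in $\mathbb R^p$. Output $\theta_t$ for an independent uniform index $t<T$.

The proof of Lemma B.2(1) uses only Assumption 4.1, so $\nabla F$ is $(1/\eta)$-Lipschitz on $\Theta$. Put $z_t=\theta_{t+1}-\theta_t$. The projection inequality gives $\langle Y_t,z_t\rangle\le-\|z_t\|^2/\eta$, and hence
$$F(\theta_{t+1})-F(\theta_t)\le-\frac{\|z_t\|^2}{2\eta}+\|\xi_t\|\|z_t\|\le-\frac{\|z_t\|^2}{4\eta}+\eta\|\xi_t\|^2.$$
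Since $\Pi$ is nonexpansive, the vector in the theorem has norm at most $\|z_t\|/\eta+\|\xi_t\|$ at $\theta_t$. Summing over $t$ bounds its mean square by
$$\frac{8F_0}{\eta T}+10p(p+1)\tau^2\le\gamma^2.$$

To unlearn, visit $t=0,1,\dots$ and apply (3) to $Y_t$ at scale $\tau$. The sources are the old and new gradients at $\theta_t$, which differ by at most $sb/N$ by Lemma A.3. They need to be computed only if $U>e^{-sb/(N\tau)}$. At the first changed $Y_t$, perform the remaining steps afresh.

By Lemma A.1, each new noise has law $\nu_\tau$ given the past, so the method is exact. The probability that any gradient is computed is at most $Tsb/(N\tau)$, and in that event the cost is $O(TKM)$. The expected cost is therefore $O(s+T+sT^2K\chi b/\tau)$, as claimed. ∎

## D Proof of Theorem 4.6

Each node's data contain a type (leaf, hub, item or collector), a feature in $\{-1,0,1\}$ and a threshold $\tau\in[0,1]$. With all gates clipped to $[-1,1]$, the program is
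$$y^1=\text{feature},\quad y^2=\mathbf 1[\text{hub}]\,a^1,\quad y^3=\mathbf 1[\text{item}]\max(\tau-a^2,0),\quad y^4=a^3.$$

Take two lists of $Z$ vectors of dimension $q=c'\log Z\ge3$. Split the first list into blocks of $n=Z^\iota$ vectors, for a small constant $\iota>0$. For a parameter $1\le k\le n$, build the following graph for each block.

- Each coordinate has a hub, joined to $n$ leaves with feature $+1$ and $n$ leaves with feature $-1$. All other features are $0$.
- Each vector has an item, joined to the hubs of its nonzero coordinates.
- The items are divided among $\lceil n/k\rceil$ collectors, each joined to at most $k$ items.

Here $4nq\le M=O(nq)$. Set $\tau=1/(4n(q+2))$ and $\varepsilon=\tau/(3(k+1))$, so that $\varepsilon\ge M^{-2}$.

To test a vector from the second list, delete an edge to a negative leaf at each hub in its support. These hubs now have $y^2\ge1/(4n)$, and the others have $y^2=0$. An item has $d_v\le q+2$. It therefore has $y^3=\tau$ if it is orthogonal to the tested vector, and $y^3=0$ otherwise. A collector outputs at least $3\varepsilon$ if it has an orthogonal item, and $0$ otherwise. Query all collectors, then restore the hub sums to zero by deleting edges to positive leaves.

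After every $n$ tests, undo all memory writes made since preprocessing. This costs no more than the tests did. The sequence of operations does not depend on the answers, so a majority over $O(\log Z)$ independent copies makes all answers correct with high probability.

One test has amortized cost $n^{o(1)}\big(t_{\rm del}+(n/k)\,t_{\rm qry}\big)$. For part 1, take $k=\lceil n^z\rceil$ with $z<1$ slightly above $\nu/(1-\nu)$. Then $\mu(1+z)<1$ and $\nu(1+z)<z$. Since $1/\varepsilon=n^{1+z+o(1)}$, a test costs $n^{1-\Omega(1)}$. For part 2, take $k=n$, which gives the same conclusion.

Choose $\iota$ so that preprocessing all blocks takes $O(Z^{3/2})$ time. The total time is then
$$O(Z^{3/2})+Z\cdot\frac Zn\cdot n^{1-\Omega(1)}=Z^{2-\Omega(1)},$$
with an exponent independent of $c'$. This contradicts the hypothesis. ∎
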